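\documentclass[a4paper]{article}

\usepackage{times}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Attr}{Attr}
\DeclareMathOperator{\pin}{pin}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{A decidability dichotomy for interval games\\ as the discount factor tends to one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a turn-based game on a finite graph with rational weights, say that Eve \emph{approaches} a set of reals if she can force the normalized discounted sum arbitrarily close to it as the discount factor tends to $1$. For a half-line this is the threshold problem for mean-payoff games. We determine, for every finite union of closed rational intervals, whether the problem is decidable. It is decidable if the target is a single interval, or consists of half-lines and at most one isolated point. It is undecidable for every other fixed target, for example a set of two points. The intervals that Eve approaches form a computable finite union of rational polyhedra, so the best limiting precision with which she can hit a rational value is rational and computable. For all these targets we also give an additive approximation scheme that runs in polynomial time even when the discount factor is written in binary.
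\end{abstract}

\section{Introduction}

Three standard ways of evaluating a long play on a weighted graph agree as long as Eve only wants to pass a threshold. The value of the normalized discounted sum game converges, as the discount factor $\lambda$ tends to $1$, to the value of the mean-payoff game. So does the value of the average over a long finite horizon~\cite{em79,zp96}. The common limit is rational and computable. A specification therefore need not commit to a particular discount factor or horizon.

Hunter and Raskin~\cite{hr14} replaced the threshold by a finite union of intervals. They solved the resulting mean-payoff games, and the discounted sum games with a given $\lambda$ when no interval or gap is a single point. They left open the exact value problem for discounted sums. Its one-player case contains the target discounted-sum problem~\cite{bho15}, which remains open~\cite{bgrrv26}.

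For interval objectives, mean-payoff games no longer describe what happens as $\lambda\to1$. Consider the graph of~\cite[Figure~1]{hr14}. Eve owns a vertex $q_0$ with a loop of weight $0$, Adam owns a vertex $q_1$ with a loop of weight $2$, and there are edges of weight $1$ in both directions. From $q_0$ Eve loses the mean-payoff game with target $[\frac12,1]$, since Adam can remain in $q_1$. In the discounted game she can wait in $q_0$ until half of the discounted time has passed and avoid her loop from then on. The payoff is then within $O(1-\lambda)$ of $[\frac12,1]$.

In this paper we study the game that does arise in the limit. Let $\val_\lambda(v,I)$ be the least distance to the target $I$ that Eve can guarantee from $v$ for the normalized discounted sum. It has a limit $\val(v,I)$ as $\lambda\to1$, and long finite horizons give the same limit. We say that Eve \emph{approaches} $I$ if $\val(v,I)=0$. Our main result determines exactly the targets for which this is decidable. It is summarized in Table~\ref{tab}. Throughout, games are deterministic and turn-based, weights are rational, and targets are finite unions of closed rational intervals.

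\begin{table}[h]
\begin{center}
\small
\begin{tabular}{|l|l|}
\hline
Target & Does Eve approach it?\\
\hline\hline
One point & PSPACE; PTIME for unary integer weights\\
\hline
One interval, or two half-lines & Decidable; $\val$ is rational and computable\\
\hline
One point and one or two half-lines & Decidable\\
\hline
Any other fixed target & Undecidable ($\Pi^0_1$-complete)\\
\hline
\end{tabular}
\caption{Interval games as the discount factor tends to $1$}\label{tab}
\end{center}
\end{table}

\begin{itemize}
\item For a single point, we reduce the problem to a greatest fixed point over a chain of mean-payoff games (Theorem~\ref{thm:point}). Thus the target that resists analysis for a fixed $\lambda$ is tractable in the limit. This does not decide exact equality for a fixed $\lambda$.
\item For a single interval, we compute the whole set of pairs $(a,b)$ such that Eve approaches $[a,b]$ (Theorem~\ref{thm:single}). The algorithm follows the boundaries of the winning regions as the remaining time grows. These boundaries move along straight lines, collide, and emit new boundaries. The main step is to prove that there are only finitely many collisions. Our proof gives no explicit bound on their number.
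\item For two points, for two disjoint bounded intervals, and for every other target in the last row of the table, the game can simulate a two-counter machine (Theorem~\ref{thm:dich}).
\item For every target, $\val_\lambda$ and $\val$ can be approximated within $\varepsilon$ times the largest absolute weight, in time polynomial in $1/\varepsilon$ and the binary input size (Corollary~\ref{cor:approx}).
\end{itemize}

Approaching a set with a strategy that may depend on the horizon is Blackwell's \emph{weak approachability}~\cite{bla56}. For repeated matrix games, Blackwell characterized the approachable convex sets, and Vieille~\cite{vie92} proved that every set is weakly approachable or weakly excludable. For games with states, Flesch, Laraki and Perchet~\cite{flp18} and Ragel~\cite{rag} gave a necessary condition and a different sufficient condition for convex targets in absorbing games. They allow simultaneous moves and measure the distance of the \emph{expected} payoff, so their results are incomparable with ours. Velner~\cite{vel15} proved undecidability for Boolean combinations of mean-payoff conditions on several weight functions. We use a single weight function, for which interval mean-payoff games are decidable~\cite{hr14}.

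Several of our tools have precedents. Section~\ref{sec:limit} uses a Markov chain approximation in the spirit of~\cite{kd01}; general stage weights are treated, for linear objectives, in~\cite{zil16}. Our algorithm is modelled on front tracking for conservation laws~\cite{daf72}. Related ideas appear in Galperin's analysis of monotone cellular automata with linearly ordered states~\cite{gal76} and in the sweep for one-clock priced timed games~\cite{him13}. Simulating a counter machine in bounded time by shrinking its encoding is known from hybrid automata~\cite{bdgorw11}.

\paragraph{Structure of the paper.} Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:limit} constructs the limit game. Sections~\ref{sec:point}, \ref{sec:single} and~\ref{sec:multi} treat singleton intervals, single intervals and multiple intervals.

\section{Preliminaries}\label{sec:prelim}

A game graph $G=(V,V_\exists,E,w)$ is a finite directed graph with weights $w:E\to\mathbb{Q}$, in which every vertex has a successor. Eve chooses the next edge at vertices of $V_\exists$, and Adam chooses it at the others. Strategies are deterministic and may depend on the whole history. We write $n=|V|$ and $W=\max_e|w(e)|$, and assume $W>0$.

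A set $S\subseteq V$ is \emph{safe} if each vertex of Eve in $S$ has a successor in $S$ and each vertex of Adam in $S$ has all its successors in $S$. A union of safe sets is safe. The set of vertices from which Eve can force a visit to $S$ is denoted $\Attr(S)$.

\subsection{Payoff functions}
For a play $\pi$ with weights $w_0,w_1,\ldots$ we put
\[
DS_\lambda(\pi)=(1-\lambda)\sum_{i\ge0}\lambda^iw_i,\qquad
Avg_N(\pi)=\frac1N\sum_{i<N}w_i,
\]
and $MP(\pi)=\liminf_N Avg_N(\pi)$. The factor $1-\lambda$, which is absent in~\cite{hr14}, keeps the payoff in $[-W,W]$.

\subsection{Interval games}
A \emph{target} $I$ is a non-empty finite union of closed intervals whose endpoints are rational or infinite. Singletons are allowed. Only the distance to $I$ matters below, so nothing is lost by taking $I$ closed. Let $\val_\lambda(v,I)$ be the value from $v$ of the game in which Eve minimizes, and Adam maximizes, $\dist(DS_\lambda(\pi),I)$. We show in Section~\ref{sec:limit} that $\val(v,I)=\lim_{\lambda\to1}\val_\lambda(v,I)$ exists.

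Eve \emph{approaches} $I$ from $v$ if $\val(v,I)=0$. Equivalently, for each $\varepsilon>0$ she wins the interval game for the $\varepsilon$-neighbourhood of $I$ for all $\lambda$ close enough to $1$. Otherwise Adam keeps the payoff a fixed distance away from $I$ for all $\lambda$ close enough to $1$. We can translate $I$ by adding a constant to all weights.

\subsection{Mean-payoff games}\label{sec:mp}
Both players have positional strategies in a mean-payoff game that are optimal from every vertex~\cite{em79}, and the game can be solved in pseudo-polynomial time~\cite{zp96}. This also covers the objective ``reach $A$ or $MP\le c$'', by making the vertices of $A$ absorbing with loops of weight $c$.

A finite path splits into simple cycles and at most $n-1$ further edges. Together with summation by parts, this gives the following estimate~\cite{zp96}. If all weights lie within $B$ of some constant, then the normalized discounted value for the factor $1-\mu$ is within $2nB\mu$ of the mean-payoff value.

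\section{The limit game}\label{sec:limit}

Fix a target $I$ and let $u(v,x)=u(x)=\dist(x,I)$. In the \emph{$h$-game} a configuration $(v,x,t)$ consists of a vertex, the accumulated payoff and the remaining time. An edge $e=(v,v')$ leads to $(v',x+hw(e),t-h)$. For $f:V\times\R\to\R$ define
\[
T_hf(v,x)=\min_{e=(v,v')}f(v',x+hw(e))\qquad(v\in V_\exists),
\]
with $\max$ in place of $\min$ at Adam's vertices. This operator is non-expansive in the supremum norm. The value of the game with payoff $\dist(Avg_N,I)$ is $T_{1/N}^Nu(v,0)$.

\subsection{Convergence}

\begin{theorem}\label{thm:conv}
There is a function $U(v,x,t)$, defined for $t\ge0$, which is $1$-Lipschitz in $x$ and $W$-Lipschitz in $t$, such that, with absolute constants,
\begin{align}
|T_h^Nu(v,x)-U(v,x,Nh)|&=O\big(W(nh)^{1/5}(Nh)^{4/5}\big),\label{eq:fin}\\
|\val_\lambda(v,I)-U(v,0,1)|&=O\big(W(n(1-\lambda))^{1/10}\big).\label{eq:disc}
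\end{align}
\end{theorem}

\begin{proof}
Fix $t>0$ and integers $1\le m\le N$, and put $B=tW$ and $\mu=m/N$. Consider the following \emph{sampled game}. After each move, the edge just taken is marked with probability $\mu$, independently of the past. The game stops at the $m$-th mark with payoff $u(x+tA)$, where $A$ is the average of the marked weights.

Let $\xi_i$ indicate that step $i$ is marked, and let $A'=\frac1m\sum_{i<N}\xi_iw_i$. Under any strategies, $A'-Avg_N=\frac1m\sum_{i<N}(\xi_i-\mu)w_i$ is a sum of martingale differences with variance at most $W^2/m$. Also $|A-A'|\le\frac Wm|m-\sum_{i<N}\xi_i|$, which has expectation at most $W/\sqrt m$. Hence $\mathbb{E}|A-Avg_N|\le2W/\sqrt m$. Either player can ignore the marks and use an optimal strategy of the $N$-step game. So the value of the sampled game is within $2B/\sqrt m$ of $T_{t/N}^Nu(v,x)$.

Between two marks the sampled game is a discounted game. Its value is therefore $J_\mu^mu$, where $J_\mu f(v,x)$ is the normalized discounted value from $v$, for the factor $1-\mu$, when an edge $e$ with head $v'$ has weight $f(v',x+tw(e)/m)$ and Eve minimizes. Define $J_0$ in the same way using the mean-payoff value. For $f=J_0^ju$ with $j<m$, these weights lie within $B$ of $u(x)$, so $\|J_\mu f-J_0f\|\le2nB\mu$. As $J_\mu$ is non-expansive,
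\[
\|T_{t/N}^Nu-J_0^mu\|\le 2B/\sqrt m+2nBm^2/N.
\]
The function $J_0^mu$ does not depend on $N$. Hence $T_{t/N}^Nu$ converges uniformly to a function $U_t=U(\cdot,\cdot,t)$, with error at most $4B/\sqrt m+2nBm^2/N$. Taking $m=\lceil(N/n)^{2/5}\rceil$ gives~\eqref{eq:fin} for $N\ge n$, and for $N<n$ it is trivial. We put $U_0=u$. The Lipschitz bounds hold for $T_{t/N}^Nu$ and pass to the limit.

Suppose $t+Nh\le1$. Replacing $U_t$ by $T_h^{\lfloor t/h\rfloor}u$ and using~\eqref{eq:fin} twice gives
\begin{equation}\label{eq:block}
\|T_h^NU_t-U_{t+Nh}\|=O\big(W(nh)^{1/5}\big).
\end{equation}
Let $\varepsilon=(n(1-\lambda))^{1/10}$; we may assume $\varepsilon<1$. Round each coefficient $(1-\lambda)\lambda^i$ down to the nearest number $h_j=(1-\lambda)(1-\varepsilon)^j$, and discard a tail of total mass at most $\varepsilon$. This changes every payoff by at most $2\varepsilon W$. The new game has value $T_{h_0}^{N_0}T_{h_1}^{N_1}\cdots T_{h_r}^{N_r}u(v,0)$, where $1-2\varepsilon\le\sum_jN_jh_j\le1$. Applying~\eqref{eq:block} to each block costs in total $O(W\sum_j(nh_j)^{1/5})=O(\varepsilon W)$. This proves~\eqref{eq:disc}.
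\end{proof}

\begin{corollary}\label{cor:approx}
Given $G$, $v$, $I$ and a rational $\lambda$ in binary, both $\val_\lambda(v,I)$ and $\val(v,I)$ can be computed within $\varepsilon W$ in time polynomial in the input size and $1/\varepsilon$.
\end{corollary}

\begin{proof}
For $\val$, use the average over $N=O(n/\varepsilon^5)$ steps. The same works for $\val_\lambda$ if $n(1-\lambda)$ is below a small constant times $\varepsilon^{10}$. Otherwise truncate the discounted sum after $N=O(n\varepsilon^{-10}\log(2/\varepsilon))$ steps. In each case round the $N$ summands to multiples of $\varepsilon W/(4N)$. There are then $O(N/\varepsilon)$ possible partial sums, and backward induction applies.
\end{proof}

\subsection{Winning regions}

The \emph{winning region} of $v$ is the closed set $Z_v=\{(x,t):U(v,x,t)=0\}$. Eve approaches $I$ from $v$ if and only if $(0,1)\in Z_v$. We write $Z_v(t)$ for the slice of $Z_v$ at time $t$, and $Z(t)=(Z_v(t))_{v\in V}$. The \emph{label} of a point $P=(x,t)$ is
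\[
S(P)=\{v:P\in Z_v\}.
\]
We draw $x$ horizontally and $t$ upwards, so plays move down. The \emph{slope} of a line is $dx/dt$.

For a family $X=(X_v)_{v\in V}$ of closed subsets of $\R$ and $s>0$, define a family $\Phi_sX$ as follows. We put $x\in(\Phi_sX)_v$ if, for every $\varepsilon>0$ and all small enough $h$, Eve can force the $h$-game from $(v,x)$ to reach some $(v',x')$ with $\dist(x',X_{v'})\le\varepsilon$, at a step $j$ with $s-\varepsilon\le jh\le s$.

It is immediate that $\Phi_s$ commutes with translations and that $\Phi_{\kappa s}(\kappa X)=\kappa\Phi_sX$ for $\kappa>0$. It is also monotone and \emph{local}: if $X\subseteq X'$ on a neighbourhood of $[x-Ws,x+Ws]$, then $x\in(\Phi_sX)_v$ implies $x\in(\Phi_sX')_v$.

\begin{lemma}\label{lem:dpp}
\begin{enumerate}[(a)]
\item Every label $S(P)$ is safe and equals $\Attr(S(P))$.
\item Let $P\in Z_v$ and $\varepsilon>0$. For all small $h$, Eve can play the $h$-game from $(v,P)$ so that every configuration $(v',P')$ reached with non-negative remaining time has $\dist(P',Z_{v'})\le\varepsilon$.
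\item $Z(t+s)=\Phi_sZ(t)$.
\item Let $P=(x,t)$ with $t>0$. Then $S(P)=\Attr(S')$, where $S'$ is the set of $v$ such that $P$ is a limit of points of $Z_v$ with time less than $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Letting $h\to0$ and $Nh\to t$ in $T_h(T_h^Nu)=T_h^{N+1}u$ gives $T_0U_t=U_t$. This implies (a).

Suppose Eve plays optimally for the number of steps that remain. Then the finite-horizon value of the current configuration never increases. By~\eqref{eq:fin}, $U$ never exceeds its initial value by more than $o(1)$ as $h\to0$, uniformly over plays. The configurations stay in a compact set and $U$ is continuous. This gives (b), and also the inclusion $\subseteq$ in (c) by looking at step $\lfloor s/h\rfloor$.

If $U(v,x,t+s)=\gamma>0$, then Adam likewise keeps $U\ge\gamma-o(1)$. At any step with $s-\varepsilon\le jh\le s$ we then have $\dist(x',Z_{v'}(t))\ge U(v',x',t)\ge\gamma-W\varepsilon-o(1)$. This exceeds $\varepsilon$ when $\varepsilon$ and $h$ are small, which completes (c).

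In (d), the inclusion $\supseteq$ follows from closedness and (a). If $v\in S(P)$, then by (c) Eve can force a visit to some $v'$ for which $Z_{v'}(t-s)$ meets $[x-2Ws,x+2Ws]$. For small $s$, every such $v'$ is in $S'$.
\end{proof}

\section{Singleton intervals}\label{sec:point}

We first describe the winning regions just above a point where the label changes. This solves the case of a singleton target, and it is the basic step of the algorithm in the next section.

Fix rationals $-W=c_1<\cdots<c_k=W$ that include the negative of the mean weight of every simple cycle. Put $c_0=-\infty$ and $c_{k+1}=\infty$. The \emph{cells} are the points $c_1,\ldots,c_k$ and the intervals $(c_i,c_{i+1})$ for $0\le i\le k$. A \emph{labelling} assigns a set $B_i\subseteq V$ to each point $c_i$ and a set $A_i\subseteq V$ to each interval $(c_i,c_{i+1})$. It is \emph{admissible} for a triple $(S^-,S^0,S^+)$ of sets of vertices if:
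\begin{enumerate}[(i)]
\item all its sets are safe, $A_0\subseteq S^-$, $A_k\subseteq S^+$, and $A_{i-1}\cup A_i\subseteq B_i\subseteq S^0$ for each $i$;
\item from every vertex of the subgame on $B_i$, Eve wins each of the two objectives
\[
\text{``reach $A_i$ or $MP\le-c_i$''}\quad\text{and}\quad\text{``reach $A_{i-1}$ or $MP\ge-c_i$''.}
\]
\end{enumerate}
The empty labelling is admissible, and so is the union of two admissible labellings. Hence there is a largest one, and it is computable. We call it the \emph{fan} of the triple.

\begin{lemma}\label{lem:fan}
Let $P=(x_0,t_0)$ have label $S^0$. Suppose $S(x,t_0)=S^-$ for all $x$ slightly less than $x_0$, and $S(x,t_0)=S^+$ for all $x$ slightly greater than $x_0$. Then for all small $|x|$ and small $s>0$, the label $S(x_0+x,t_0+s)$ is the set that the fan of $(S^-,S^0,S^+)$ assigns to the cell containing $x/s$.
\end{lemma}

\begin{proof}
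We use the coordinates $(x,s)$ centred at $P$. Let $X$ be the family of closed sets with labels $S^-$, $S^0$ and $S^+$ on $(-\infty,0)$, $\{0\}$ and $(0,\infty)$. Let $Y=\Phi_1X$. By Lemma~\ref{lem:dpp}(c), locality and scaling, a point $(x,s)$ near $P$ with $s>0$ lies in $Z_v$ if and only if $x/s\in Y_v$. It remains to identify $Y$.

\smallskip
\emph{The fan is contained in $Y$.} Suppose an admissible labelling puts $v$ in the set of the cell containing $y$. We give a strategy for Eve from $v$ and $(x,s)=(y,1)$.

By (i) and (ii), she has a positional strategy $\sigma_i^+$ on $B_i$ that stays in $A_i$ once there, and whose cycles outside $A_i$ have mean at most $-c_i$. Likewise she has a strategy $\sigma_i^-$ on $B_i$ that stays in $A_{i-1}$ once there, and whose cycles outside $A_{i-1}$ have mean at least $-c_i$.

Eve keeps an index $i$ such that the current vertex is in $B_i$. Initially $c_i$ is equal to $y$ or is an endpoint of its cell. Put $d=x-c_is$; an edge $e$ changes $d$ by $h(w(e)+c_i)$. She plays $\sigma_i^+$ when $d\ge0$ and $\sigma_i^-$ when $d<0$. She increases the index as soon as $x\ge c_{i+1}s$ and decreases it as soon as $x\le c_{i-1}s$. Fix $\varepsilon\in(0,1)$. For small $h$ and as long as $s\ge\varepsilon/2$, we claim that
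\begin{equation}\label{eq:inv}
\text{the vertex is in $A_i$ if $d>2nWh$, and in $A_{i-1}$ if $d<-2nWh$.}
\end{equation}

Indeed, consider a maximal stretch of the play with index $i$ and $d\ge0$. It begins either in $A_i$ or with $d\le2Wh$. If it visits $A_i$, it stays there. Until then its cycles do not increase $d$, and its at most $n-1$ other edges add at most $2Wh$ each. The case $d<0$ is symmetric. When the index is about to increase we have $d\ge(c_{i+1}-c_i)\varepsilon/2>2nWh$. So the vertex is in $A_i\subseteq B_{i+1}$, and the new value of $d$ has $|d|\le2Wh$. Decreases are symmetric. This proves the claim.

Stop at the first step with $s\le\varepsilon$, at a vertex $v'$. If $|x|\le2W\varepsilon$, then $\dist(x,X_{v'})\le2W\varepsilon$ because $v'\in S^0$. If $x>2W\varepsilon$, then $i=k$ and $d>W\varepsilon$, so $v'\in A_k\subseteq S^+$ by~\eqref{eq:inv} and $x\in X_{v'}$. The case $x<-2W\varepsilon$ is symmetric. As $\varepsilon$ was arbitrary, $y\in Y_v$.

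\smallskip
\emph{$Y$ is contained in the fan.} It suffices to show that
\[
A_i=\{v:Y_v\cap(c_i,c_{i+1})\ne\emptyset\},\qquad B_i=\{v:Y_v\cap(c_{i-1},c_{i+1})\ne\emptyset\}
\]
is admissible. These sets are unions of labels, so they are safe. If $y\in Y_v$, then Eve can force a visit to $S^0$ from $v$. She can force a visit to $S^+$ if $y>W$, and to $S^-$ if $y<-W$. So Lemma~\ref{lem:dpp}(a) gives (i).

Suppose that Eve loses the first objective of (ii) from $v\in B_i$; the second objective is symmetric. Then Adam has a positional strategy from $v$ which, as long as the play stays in $B_i$, avoids $A_i$ and allows only cycles of mean greater than $-c_i$. It follows that $i\ge2$ and that these cycles have mean at least $-c_{i-1}$. Since $v\notin A_i$, there is some $y\in Y_v\cap(c_{i-1},c_i]$.

Start the $h$-game at $v$ and $(x,s)=(ys_0,s_0)$ for a small fixed $s_0>0$. Let Adam use this strategy and Eve the strategy of Lemma~\ref{lem:dpp}(b). Put $\gamma=(y-c_{i-1})s_0/2$ and fix $y'\in(c_i,c_{i+1})$. Consider the first step at which $x/s\ge y'$ or the vertex is outside $B_i$. Up to and including that step, Adam's strategy ensures
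\[
x-c_{i-1}s\ge2\gamma-2nWh\ge\gamma .
\]
So the step exists, and it occurs while $s$ is bounded below by a positive constant independent of $h$. At that step $x/s$ lies between $c_{i-1}+\gamma/s_0$ and $y'+O(h)$, hence in a fixed compact subinterval of $(c_{i-1},c_{i+1})$. If the $\varepsilon$ of Lemma~\ref{lem:dpp}(b) is small enough, the current vertex is therefore in $B_i$. Consequently $x/s=y'+O(h)$, and the same lemma puts the vertex in $A_i$. This contradicts the choice of Adam's strategy.
\end{proof}

\begin{theorem}\label{thm:point}
Deciding if Eve approaches a given rational point $\nu$ is in PSPACE. It is in PTIME if the weights are integers given in unary.
\end{theorem}

\begin{proof}
Scale the weights to integers and let the $c_i$ be all fractions in $[-W,W]$ with denominator at most $n$. Take $I=\{0\}$ and $P=(0,0)$, so that $Z(1)$ is the family $Y$ of the last proof. Eve approaches $\nu$ from $v$ if and only if $-\nu\in Z_v(1)$. This holds if and only if the fan of $(\emptyset,V,\emptyset)$ puts $v$ in the set of the cell containing $-\nu$.

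Each condition of admissibility involves only consecutive sets $A_{i-1},B_i,A_i$. So an admissible labelling can be guessed and checked from left to right in polynomial space.

Alternatively, start with all sets equal to $V$. Repeatedly delete a vertex that violates (i) or, when (i) holds, a vertex of some $B_i$ that violates (ii). No element of the fan is ever deleted. There are $O(nk)=O(n^3W)$ deletions, and each is found by solving $O(k)$ mean-payoff games.
\end{proof}

\section{Single intervals}\label{sec:single}

When the target has several endpoints, their fans run into each other. We give a procedure that follows these interactions for any target. We then show that it terminates for a class of targets that includes all intervals.

\subsection{The algorithm}

A \emph{breakpoint} at time $t$ is a point near which $S(\cdot,t)$ is not constant. The \emph{fronts} of a fan are its rays of slope $c_i$ for which $A_{i-1}$, $B_i$ and $A_i$ are not all equal. A \emph{collision} is a point at which two or more fronts arrive from below.

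\begin{algorithm}[h]
\caption{Front tracking}\label{alg}
\begin{algorithmic}
\REQUIRE A game graph $G$ and a target $I$.
\ENSURE The winning regions $Z_v$.
\STATE $t\leftarrow0$; give the label $V$ to the points of $I$ and $\emptyset$ to the others
\REPEAT
\STATE Draw the fronts of the fan at each breakpoint at time $t$
\STATE $t'\leftarrow$ the first time after $t$ at which two of them meet, or $\infty$
\STATE Extend the labels of the fronts, and of the regions between them, over $(t,t')$
\STATE If $t'<\infty$, compute the labels at time $t'$ by Lemma~\ref{lem:dpp}(d)
\STATE $t\leftarrow t'$
\UNTIL{$t=\infty$}
\end{algorithmic}
\end{algorithm}

Each iteration handles finitely many fronts with rational data, so it is effective.

\begin{lemma}\label{lem:correct}
The labels computed by Algorithm~\ref{alg} are correct. A front continues unchanged until it takes part in a collision.
\end{lemma}

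\begin{proof}
Suppose the labels are correct at time $t$. They are correct for a short time afterwards. Near the breakpoints this is Lemma~\ref{lem:fan}. Elsewhere it follows from locality, since by Lemma~\ref{lem:dpp}(a) a constant label is preserved by $\Phi_s$.

Suppose next that they are correct on $(t,\tau)$, where $\tau\le t'$ is finite. The label of a front contains the labels on both of its sides. So parts (a) and (d) of Lemma~\ref{lem:dpp} show that the labels extend unchanged to time $\tau$, except at collisions, where (d) gives them. Where a front reaches time $\tau$ without colliding, it has the same triple of labels as at its earlier points. By Lemma~\ref{lem:fan} it has the same continuation, namely the front itself. Thus if $\tau<t'$, the labels are correct beyond $\tau$.
\end{proof}

From now on a front means the whole segment from its birth, at time $0$ or at a collision, up to its next collision. A front is \emph{left} if some $Z_v$ contains it but not the region immediately to its left. It is \emph{right} if some $Z_v$ contains it but not the region immediately to its right. Every front has at least one of these two types. Collisions between fronts of one type obey a maximum principle.

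\begin{lemma}\label{lem:max}
Suppose that no front entering a collision is left, and that the entering slopes lie in $[m,M]$. Then no front leaving it is left, and the leaving slopes lie in $[m,M]$. The same holds with right in place of left.
\end{lemma}

\begin{proof}
Let the collision be $(x_0,t_0)$. Choose $\rho>0$, and then $\delta>0$ much smaller than $\rho/(W+1)$, so that the box $|x-x_0|<\rho$, $t_0-\delta\le t<t_0$ meets only the entering fronts. In this box each $Z_v$ is empty, or is the whole box, or is the part on and to the left of one entering front. So for $t=t_0-\delta$ and $0<\eta<\delta$, the inclusions
\[
Z(t)-\eta\subseteq Z(t),\qquad Z(t)+m\eta\subseteq Z(t+\eta)\subseteq Z(t)+M\eta
\]
hold on $|x-x_0|<\rho/2$. Apply $\Phi_s$ for $s\le2\delta$. By locality and translation invariance, they hold near $x_0$ for all $t\in[t_0,t_0+\delta]$. The first inclusion excludes left fronts. The other two bound the slopes of the right fronts.
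\end{proof}

\subsection{Termination}

Call a target \emph{radial} if, after a rational translation, it satisfies $\kappa I\subseteq I$ either for all $\kappa\in(0,1]$ or for all $\kappa\ge1$. The first kind are the intervals. The second kind consist of half-lines and at most one isolated point. In this subsection $I$ is radial, and translated in this way.

For these $\kappa$ we have $u(\kappa x)\le\kappa u(x)$. Hence $T_{\kappa h}^Nu(v,\kappa x)\le\kappa T_h^Nu(v,x)$, and so
\begin{equation}\label{eq:radial}
\kappa Z_v\subseteq Z_v .
\end{equation}
A \emph{spoke} is an open ray from the origin into the half-plane $t>0$. By~\eqref{eq:radial}, membership in $Z_v$ changes at most once along a spoke, and in the same direction for all $v$ and all spokes.

Let $\ell_i$ be the spoke of slope $c_i$. A front contained in a spoke is contained in some $\ell_i$. We call all other fronts \emph{oblique}. Every collision involves an oblique front. An oblique front is \emph{clockwise} if $x/t$ increases with $t$ along it, and \emph{anticlockwise} otherwise.

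\begin{lemma}\label{lem:geom}
\begin{enumerate}[(a)]
\item An oblique front has exactly one type. All clockwise fronts have the same type, and all anticlockwise fronts have the other.
\item The closures of the oblique fronts meet any given spoke in at most $2n$ points.
\item If a clockwise front leaves a collision that lies on no $\ell_i$, then a clockwise front enters that collision. The same holds for anticlockwise fronts.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:radial} and closedness, an oblique front has the same label as the region on one of its sides. This is the side facing the origin for targets of the first kind, and the other side for targets of the second kind. The origin lies to the right of the line through a clockwise front, and to the left of the line through an anticlockwise one. This gives (a).

In particular, each oblique front separates some $Z_v$ from its complement. Suppose that two fronts do so for the same $v$, and touch a spoke from the same side at different points. Then membership in $Z_v$ changes twice along a nearby spoke, which is impossible. This gives (b).

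All fronts at a collision as in (c) are oblique, so (c) follows from (a) and Lemma~\ref{lem:max}.
\end{proof}

\begin{lemma}\label{lem:zeno}
The collision times in Algorithm~\ref{alg} have no finite accumulation point.
\end{lemma}

\begin{proof}
Suppose they increase to $t^*<\infty$. The collisions lie in a bounded set, so they accumulate at a point $O=(x^*,t^*)$. Let $\ell$ be the spoke through $O$. By Lemma~\ref{lem:geom}(b) there is a $t_1\in(0,t^*)$ such that no oblique front touches $\ell$ or any $\ell_i$ during $[t_1,t^*)$. We consider only these times. No collision then lies on these spokes. By symmetry, we may assume that collisions accumulate at $O$ from the right of $\ell$.

\smallskip
\emph{Reduction to one type.} Consider the open sector between $\ell$ and the next $\ell_i$ to its right, or everything to the right of $\ell$ if there is none. By Lemma~\ref{lem:geom}(c), every clockwise front in this sector is joined to time $t_1$ by a chain of clockwise fronts in the sector. The ratio $x/t$ increases along such a chain, and there are finitely many fronts at time $t_1$. So a thinner sector adjacent to $\ell$ contains only anticlockwise fronts. These all have the same type.

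In the thin sector each $Z_v(t)$ thus has at most one boundary point. Call it $F_v(t)$, and let $F_v(t)$ be the right edge of the sector if there is none. No front enters or leaves the sector through $\ell$. So $F_v$ is continuous, and its graph follows fronts or the right edge. In particular it is Lipschitz and has a limit at $t^*$. Every front in the thin sector lies on one of these graphs.

Let $K$ be the set of $v$ for which $F_v(t)\to x^*$. Increase $t_1$ so that the graphs for $v\in K$ avoid the right edge and the graphs for $v\notin K$. Call a collision \emph{late} if it lies on the graph of some $F_v$ with $v\in K$. There are infinitely many late collisions. They converge to $O$, and each emits a front.

\smallskip
\emph{The largest slope.} Let $M$ be the largest slope emitted by infinitely many late collisions. Increase $t_1$ again so that no late collision emits a larger slope. Only finitely many fronts are born before $t_1$, and each enters at most one collision. So after some time $t_2<t^*$, all fronts entering late collisions have slope at most $M$.

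By Lemma~\ref{lem:max}, a front of slope $M$ emitted by a late collision after $t_2$ must then prolong an entering front of slope $M$. All such fronts therefore lie on finitely many lines, namely those of the fronts present at time $t_2$. One of these lines, $\Lambda$, contains infinitely many late collisions, and so it passes through $O$.

Suppose the graph of $F_v$, with $v\in K$, passes through one of these collisions. From then on it has slope at most $M$, and it tends to $O\in\Lambda$. Hence it remains on $\Lambda$. On the other hand, each collision on $\Lambda$ is entered by a front that is not contained in $\Lambda$. So each of them brings the graph of a new vertex of $K$ onto $\Lambda$ for good. This can happen at most $n$ times, a contradiction.
\end{proof}

\begin{theorem}\label{thm:radial}
For a radial target, Algorithm~\ref{alg} terminates. In particular, each $Z_v$ is a computable finite union of rational polyhedra, and it is decidable whether Eve approaches $I$.
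\end{theorem}

\begin{proof}
By Lemma~\ref{lem:zeno} it remains to exclude collisions at arbitrarily large times. After some time $t_1$ no oblique front touches any $\ell_i$. All later collisions therefore lie in the open sectors cut out by these spokes.

Consider the sector $c_i<x/t<c_{i+1}$. A clockwise front in it has slope greater than $x/t$, hence at least $c_{i+1}$. Following chains back to time $t_1$ by Lemma~\ref{lem:geom}(c), we see that all clockwise fronts in the sector stay within bounded distance of $\ell_{i+1}$. Likewise its anticlockwise fronts have slope at most $c_i$ and stay within bounded distance of $\ell_i$. In each of the two outer sectors only one direction occurs. So after some time $t_2$, all fronts entering any one collision have the same type.

By Lemma~\ref{lem:max}, a clockwise front of slope greater than $c_{i+1}$ is then joined to time $t_2$ by a chain of such fronts. There are finitely many slopes, so the chain closes in on $\ell_{i+1}$ at a rate bounded away from $0$. It cannot reach $\ell_{i+1}$, so such fronts exist only up to a bounded time. Afterwards all clockwise fronts in the sector are parallel. The same holds for the anticlockwise fronts, and no further collision occurs.
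\end{proof}

\subsection{Computing the value}

One run of the algorithm solves the game for all intervals at once.

\begin{theorem}\label{thm:single}
For each vertex $v$, the set
\[
\mathcal{P}_v=\{(a,b)\in\R^2: a\le b\text{ and Eve approaches $[a,b]$ from $v$}\}
\]
is a computable finite union of rational polyhedra. If a target $I$ is an interval or a union of two half-lines, then $\val(v,I)$ is rational and computable.
\end{theorem}

\begin{proof}
Compute $Z_v$ for the target $[-1,1]$. For real $a<b$, rescaling the payoff shows that Eve approaches $[a,b]$ if and only if
\[
\Big({-\frac{a+b}{b-a}},\ \frac2{b-a}\Big)\in Z_v .
\]
A linear inequality in these two coordinates becomes linear in $(a,b)$ after multiplication by $b-a$. Eve approaches a point if and only if she approaches every interval around it. So $\mathcal{P}_v$ is the closure of its part with $a<b$, and the first claim follows.

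Enlarging a target by $r$ replaces the distance $d$ by $\max(0,d-r)$. Hence
\[
\val(v,[a,b])=\min\{r\ge0:(a-r,b+r)\in\mathcal{P}_v\},
\]
which is rational and computable for rational $a,b$. An unbounded interval can be truncated, since all payoffs lie in $[-W,W]$. Finally, the distance from $x$ to $\R\setminus(\nu-r,\nu+r)$ is $\max(0,r-|x-\nu|)$. So this target reduces to the target $\{\nu\}$ with the players exchanged.
\end{proof}

\section{Multiple intervals}\label{sec:multi}

We now fix a target $I$ that is not radial and reduce from the non-halting problem for two-counter machines~\cite{min67}. Such a target has at least two components. Moreover, either two of its components are singletons, or one of them is a bounded interval of positive length. We translate $I$ so that $0$ lies in a bounded gap.

In the construction all edges other than loops have weight $0$. We use three rules for $U$.
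\begin{itemize}
\item At a sink with a loop of weight $g$, we have $U(v,x,t)=u(x+gt)$.
\item At any vertex, $U$ is the minimum (for Eve) or maximum (for Adam) of $U$ over the successors, at the same point. This is the identity $T_0U_t=U_t$.
\item At a vertex $v$ of Eve with a loop of weight $g$ and one other successor $v'$,
\[
U(v,x,t)=\min_{0\le\tau\le t}U(v',x+g\tau,t-\tau).
\]
This follows by minimizing over the step at which she leaves the loop and applying~\eqref{eq:fin}.
\end{itemize}

\subsection{Testing a point}

For a rational point $Q=(x_Q,t_Q)$ with $t_Q>0$, let $\pin(Q)$ be a vertex of Adam with one successor for each finite endpoint $y$ of a component of $I$. That successor is a sink with a loop of weight $(y-x_Q)/t_Q$. The next lemma is the only place where we use that $I$ is not radial.

\begin{lemma}\label{lem:pin}
There is a rational $\eta$ with $0<\eta<\min(\frac12,\dist(0,I))$ and the following property. If $|x|,|x_Q|\le\eta$, $0\le t\le1$ and $1-\eta\le t_Q\le1$, then $(x,t)\in Z_{\pin(Q)}$ if and only if $(x,t)=Q$.
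\end{lemma}

\begin{proof}
Let $\varphi(y)=x+(y-x_Q)t/t_Q$. The point $(x,t)$ lies in $Z_{\pin(Q)}$ if and only if $\varphi$ maps all the endpoints into $I$. It equals $Q$ if and only if $\varphi$ is the identity. So suppose that $\varphi$ maps the endpoints into $I$.

We have $\varphi(y)=\kappa y+O(\eta)$ with $0\le\kappa\le1+O(\eta)$. Let $y_0$ be the least positive point of $I$. As $0$ lies in a gap, $\varphi(y_0)\in I$ forces $\varphi(y_0)\ge y_0$ when $\eta$ is small. Hence $\kappa=1+O(\eta)$. So $\varphi$ moves each endpoint by $O(\eta)$, and for small $\eta$ it keeps each endpoint in its own component.

If two components are singletons, then $\varphi$ has two fixed points and is the identity. Otherwise let $[a,b]$ be a component with $a<b$. By symmetry assume that another component lies to its right, with left endpoint $a'$. The affine function $\varphi(y)-y$ is non-negative at $a$ and $a'$ and non-positive at $b\in(a,a')$. So it vanishes identically.
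\end{proof}

\subsection{Multiplication}

Let $O=(0,1-\eta/2)$ and let $\gamma>0$ be a small rational. For $g\in\{0,\gamma\}$ put
\[
P(g,s)=O+\tfrac{\eta}{2}\,s\,(-g,1).
\]
As $s$ varies, these points form a line $L_g$ through $O$. A loop of weight $g$ moves along $L_g$ and decreases $s$. The play starts at $(0,1)=P(0,1)$, and we use $s$ as a register.

Let $\{g,g'\}=\{0,\gamma\}$ and let $\rho\ne1$ be rational. The gadget for \emph{multiplication by $\rho$}, from $L_g$ to $L_{g'}$, begins at a vertex $v$ of Eve with a loop of weight
\[
g_\rho=\frac{g-\rho g'}{1-\rho}.
\]
Its other edge leads to a vertex of Adam, who either continues to the exit vertex $v'$ or asks for a check. The check is a vertex of Eve with a loop of weight $g'$ and an edge to $\pin(P(g',-1))$.

We use only a fixed finite set of factors $\rho$. So we can choose $\gamma$ such that all loops outside the pin gadgets have absolute weight at most $\eta$. All points reached from $(0,1)$ by these loops then satisfy $|x|\le\eta$, and we consider only such points. In particular Lemma~\ref{lem:pin} applies, and Eve passes the check exactly at the points $P(g',s)$ with $s\ge-1$.

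We have $g_\rho-g=\rho(g_\rho-g')$ and $g_\rho\ne g'$. So the line followed by the first loop from $P(g,s)$ meets $L_{g'}$ only at $P(g',\rho s)$. This point lies ahead in the play when $\rho s<s$. In that case the three rules give
\begin{equation}\label{eq:mult}
P(g,s)\in Z_v\iff \rho s\ge-1\ \text{ and }\ P(g',\rho s)\in Z_{v'},
\end{equation}
and, if $\rho s\ge-1$,
\begin{equation}\label{eq:multU}
U(v,P(g,s))\le U(v',P(g',\rho s)).
\end{equation}
We keep two copies of each gadget, so that the vertex records the current line.

\subsection{The reduction}

Let $\mathcal{M}$ be a deterministic two-counter machine, started with both counters at $0$. Its instructions are increments, halting instructions, and tests, which take one branch if a counter is zero and otherwise decrement it and take another. We associate the primes $2$ and $3$ with the counters. Counter values $i,j$ after $m$ steps are represented by $s=2^{-i}3^{-j}5^{-m}$.

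A halting instruction is a sink of weight $0$. Every other instruction is a vertex of Eve. There she either moves to $\pin(O)$ or chooses a branch of the instruction. If the instruction concerns the counter with prime $p$, the branch multiplies the register by
\[
\frac1{5p}\ \text{ (increment)},\qquad \frac p5\ \text{ (decrement)},\qquad \frac15\ \text{ (zero branch)}.
\]
Adam then either moves on to the next instruction or starts an \emph{audit}.

An audit first multiplies the register by $-1$. Eve may then repeatedly multiply it by an allowed prime, or finish by moving to $\pin(P(g,-1))$, where $L_g$ is the current line. The allowed primes are $2$, $3$ and $5$, except that $p$ is not allowed after a zero branch for $p$.

All these multiplications satisfy $\rho s<s$. In an audit, each multiplication by a prime at least doubles $|s|$, which by~\eqref{eq:mult} must not exceed $1$. So finitely many applications of~\eqref{eq:mult} show that an audit started with $s\in(0,1]$ is winning for Eve if and only if $1/s$ is a product of allowed primes. If all earlier branches were correct, this holds exactly when the last branch was correct. Indeed, after a wrong decrement $1/s$ is not an integer, and after a wrong zero branch it is divisible by $p$.

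\begin{lemma}\label{lem:red}
Eve approaches $I$ from the initial instruction if and only if $\mathcal{M}$ does not halt.
\end{lemma}

\begin{proof}
Let $v_m$ and $P_m$ be the vertex and the point that represent the run of $\mathcal{M}$ after $m$ steps. The register at $P_m$ lies in $(0,(3/5)^m]$.

Suppose $P_m\in Z_{v_m}$. The vertex $v_m$ is not a halting sink, because $|x|\le\eta<\dist(0,I)$. The move to $\pin(O)$ is not winning, because $P_m\ne O$. A wrong branch fails its audit. So the correct branch is winning, and~\eqref{eq:mult} gives $P_{m+1}\in Z_{v_{m+1}}$. Thus $P_0\in Z_{v_0}$ implies that the run is infinite.

Conversely, suppose that the run is infinite. All audits of correct branches have $U=0$, so~\eqref{eq:multU} gives
\[
U(v_0,P_0)\le U(v_m,P_m)\le U(\pin(O),P_m)
\]
for every $m$. Since $P_m\to O$ and $U(\pin(O),O)=0$, continuity gives $U(v_0,P_0)=0$.
\end{proof}

By Corollary~\ref{cor:approx}, the condition $\val(v,I)>0$ is semi-decidable. Combining this with Theorem~\ref{thm:radial} and Lemma~\ref{lem:red} completes the classification.

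\begin{theorem}\label{thm:dich}
Fix a target $I$, and consider the problem of deciding, given a game graph with rational weights and a vertex, whether Eve approaches $I$. The problem is decidable if $I$ is an interval or consists of half-lines and at most one isolated point. For every other target it is $\Pi^0_1$-complete.
\end{theorem}

\begin{thebibliography}{99}
\small

\bibitem{bgrrv26} N.~Bertrand, P.~Ghorpade, S.~Rajasekaran, S.~Rubin and M.~Y. Vardi. The stochastic target discounted-sum problem. arXiv:2609.03670, 2026.

\bibitem{bla56} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics} 6, 1956.

\bibitem{bho15} U.~Boker, T.~A. Henzinger and J.~Otop. The target discounted-sum problem. In \emph{LICS}, 2015.

\bibitem{bdgorw11} T.~Brihaye, L.~Doyen, G.~Geeraerts, J.~Ouaknine, J.-F. Raskin and J.~Worrell. On reachability for hybrid automata over bounded time. In \emph{ICALP}, 2011.

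\bibitem{daf72} C.~M. Dafermos. Polygonal approximations of solutions of the initial value problem for a conservation law. \emph{Journal of Mathematical Analysis and Applications} 38, 1972.

\bibitem{em79} A.~Ehrenfeucht and J.~Mycielski. Positional strategies for mean payoff games. \emph{International Journal of Game Theory} 8, 1979.

\bibitem{flp18} J.~Flesch, R.~Laraki and V.~Perchet. Approachability of convex sets in generalized quitting games. \emph{Games and Economic Behavior} 108, 2018. arXiv:1609.08870.

\bibitem{gal76} G.~A. Galperin. One-dimensional automata networks with monotonic local interactions. \emph{Problems of Information Transmission} 12, 1976.

\bibitem{him13} T.~D. Hansen, R.~Ibsen-Jensen and P.~B. Miltersen. A faster algorithm for solving one-clock priced timed games. In \emph{CONCUR}, 2013.

\bibitem{hr14} P.~Hunter and J.-F. Raskin. Quantitative games with interval objectives. arXiv:1404.4856, 2014.

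\bibitem{kd01} H.~J. Kushner and P.~Dupuis. \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}. Second edition, Springer, 2001.

\bibitem{min67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{rag} T.~Ragel. Weak approachability of convex sets in absorbing games. \emph{Mathematics of Operations Research}, doi:10.1287/moor.2021.0160.

\bibitem{vel15} Y.~Velner. Robust multidimensional mean-payoff games are undecidable. In \emph{FoSSaCS}, 2015. arXiv:1410.5703.

\bibitem{vie92} N.~Vieille. Weak approachability. \emph{Mathematics of Operations Research} 17, 1992.

\bibitem{zil16} B.~Ziliotto. Tauberian theorems for general iterations of operators: applications to zero-sum stochastic games. arXiv:1609.02175, 2016.

\bibitem{zp96} U.~Zwick and M.~Paterson. The complexity of mean payoff games on graphs. \emph{Theoretical Computer Science} 158, 1996.

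\end{thebibliography}

\end{document}
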